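# The Radius of Metric Regularity and the Spectrum of a Subdifferential

Claude

*Autonomous unpublished manuscript*

**Key words:** metric regularity, radius theorem, spectrum, subdifferential mappings, variational inequalities, optimality conditions, semidefinite programming.

**AMS 2020 Subject Classification:** Primary: 49J53. Secondary: 47J10, 49J40, 90C31.

**Abstract**

The spectrum of a mapping $F$ on a Hilbert space, at a point of its graph, is defined as the set of real $\lambda$ for which $F-\lambda I$ is not metrically regular. Let $F$ be the subdifferential of a function that is convex up to a quadratic. If $F$ is strongly regular, or satisfies a Legendre condition that is automatic in finite dimensions, we prove that its radius of metric regularity and the reciprocal of its modulus both equal the distance from $0$ to the spectrum. For semialgebraic subdifferentials of this kind on $\mathbb R^n$, the spectrum consists of at most $n$ intervals determined by Hessian eigenvalues. For self-adjoint linear variational inequalities over any closed convex cone, the modulus at the origin is found from two linear operators. As a consequence, the radius of a regular optimality system in nonlinear, second-order cone or semidefinite programming is the least absolute eigenvalue of two explicit symmetric matrices.

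## 1 Introduction

Let $X$ be a real Hilbert space, let $F:X\rightrightarrows X$ be a set-valued mapping, and let $(\bar x,\bar y)$ be a point of $\operatorname{gph}F$ at which this graph is locally closed. One calls $F$ *metrically regular* at $\bar x$ for $\bar y$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$(1.1)\qquad x\in U,\ \ y\in F(x)\cap V,\ \ y'\in V\quad\Longrightarrow\quad \exists\,x'\in F^{-1}(y')\ \text{ with }\ \|x'-x\|\le\kappa\|y'-y\|.$$

The infimum of such $\kappa$ is the *modulus* $\operatorname{reg}F(\bar x|\bar y)$. If, in addition, $F^{-1}$ has a single-valued localization $s$ around $(\bar y,\bar x)$, then $F$ is *strongly regular*, and the modulus equals the Lipschitz modulus $\operatorname{lip}s(\bar y)$. Dontchev, Lewis and Rockafellar [8] introduced the *radius*

$$(1.2)\qquad \operatorname{rad}F(\bar x|\bar y)=\inf_{G\in L(X,X)}\big\{\,\|G\|\ \big|\ F+G\text{ is not metrically regular at }\bar x\text{ for }\bar y+G\bar x\,\big\}.$$

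We omit the reference point when it is clear, and use $1/0=\infty$ and $1/\infty=0$. The next theorem is from [8, Theorems 1.5 and 3.3], except for the assertion on strong regularity, which is in [10, Section 5F].

**Theorem 1.1** (Dontchev–Lewis–Rockafellar). *If $G:X\to X$ is Lipschitz continuous near $\bar x$, then*

$$(1.3)\qquad 1/\operatorname{reg}(F+G)\ \ge\ 1/\operatorname{reg}F-\operatorname{lip}G(\bar x).$$

*When the right side is positive, strong regularity passes from $F$ to $F+G$. One always has $\operatorname{rad}F\ge1/\operatorname{reg}F$, with equality if $\dim X<\infty$.*

Two difficulties remain after this theorem. The first is the restriction on dimension, which also confines the study of variational inequalities in [8]. Ioffe [15] showed that the equality can fail in Hilbert space. It has been recovered for certain mappings with finite-dimensional range [21], and in Asplund spaces when nonlinear perturbations are admitted [11].

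The second difficulty is computation. For a nonlinear program with $k$ active inequalities having zero multiplier, the formula in [8] asks for the solution of $3^k$ nonconvex minimization problems. That paper ends by leaving its simplification open.

A self-adjoint operator $A$ presents neither difficulty, because $1/\|A^{-1}\|$ is the distance from $0$ to its spectrum. Our purpose is to establish the same principle for the set-valued mappings of optimization.

**Definition 1.2** (spectrum). *The spectrum of $F$ at $\bar x$ for $\bar y$ is*

$$\operatorname{spec}F(\bar x|\bar y)=\{\,\lambda\in\mathbb R\mid F-\lambda I\text{ is not metrically regular at }\bar x\text{ for }\bar y-\lambda\bar x\,\}.$$

By (1.3), this set is closed. The role of self-adjointness is taken by the following property.

**Definition 1.3** (gradient type). *The mapping $F$ is of gradient type at $(\bar x,\bar y)$ if near that point its graph agrees with the graph of $\partial g-\rho I$, where $g$ is proper, lower semicontinuous and convex, and $\rho\ge0$. It satisfies the Legendre condition there if its graph agrees locally with that of $\partial g-Q$, where $g$ is in addition strongly convex and $Q$ is compact and self-adjoint.*

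A mapping $\nabla f+\partial g$, with $g$ convex as above and $\nabla f$ locally Lipschitz, is of gradient type. It satisfies the Legendre condition when $\nabla f$ is strictly differentiable at $\bar x$ and $\nabla^2f(\bar x)$ is a uniformly positive operator plus a compact one. Here $g$ can be the indicator of any nonempty closed convex set, and $\bar x$ need not be a minimizer. In finite dimensions the two properties in Definition 1.3 coincide.

**Theorem 1.4** (spectral characterization of the radius). *Let $F$ be of gradient type at $(\bar x,\bar y)$. If $F$ satisfies the Legendre condition there, or is strongly regular there, then*

$$(1.4)\qquad \operatorname{rad}F(\bar x|\bar y)\ =\ 1/\operatorname{reg}F(\bar x|\bar y)\ =\ d\big(0,\operatorname{spec}F(\bar x|\bar y)\big).$$

*If this common value $r$ is finite, the infimum in (1.2) is attained by $G=rI$ or by $G=-rI$.*

To use (1.4), one has to locate the spectrum. Suppose that $\dim X=n$ and $F$ is of gradient type. Call a point of $\operatorname{gph}F$ *smooth* if the tangent cone to the graph there is a subspace. Near $(\bar x,\bar y)$ such points are dense, and each of these subspaces has the form $\{(u,Hu+v)\mid u\in E,\ v\perp E\}$, with $H$ self-adjoint on a subspace $E$.

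List the eigenvalues of $H$ as $\mu_1\le\dots\le\mu_n$, completing the list with the value $+\infty$. The *bands* of $F$ are the intervals

$$(1.5)\qquad \Lambda_k=[\,\liminf\mu_k,\ \limsup\mu_k\,]\cap\mathbb R,\qquad k=1,\dots,n,$$

where the limits are taken along smooth points tending to $(\bar x,\bar y)$. We say that $F$ has *finite multiplicity* if, for some neighborhood $U$ of $\bar x$, the set $F^{-1}(y)\cap U$ is finite for all $y$ near $\bar y$.

**Theorem 1.5** (band structure). *Let $\dim X=n$, let $F$ be of gradient type at $(\bar x,\bar y)$, and put $\Lambda=\Lambda_1\cup\dots\cup\Lambda_n$.*

(a) *A real number $\lambda$ lies outside $\Lambda$ if and only if $F-\lambda I$ is metrically regular and has finite multiplicity.*

(b) *If $0\notin\Lambda$, then $\operatorname{rad}F=d(0,\Lambda)$.*

(c) *If $\operatorname{gph}F$ is semialgebraic, then $\operatorname{spec}F=\Lambda$.*

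For cones the answer is explicit in every dimension. For a closed subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $A_E=P_EA|_E$ be the compression of an operator $A$. On the zero subspace, a compression counts as invertible with inverse of norm $0$. The normal cone mapping of a convex set $K$ is denoted by $N_K$.

**Theorem 1.6** (two-operator formula). *Let $A\in L(X,X)$ be self-adjoint, let $K\subset X$ be a closed convex cone, and put $M=K\cap(-K)$ and $W=\operatorname{cl}(K-K)$. For $F=A+N_K$, the following are equivalent:*

(a) *$F$ is metrically regular at $0$ for $0$;*

(b) *$F^{-1}$ is single-valued and Lipschitz continuous on $X$;*

(c) *$A_M$ is invertible, and there is $\varepsilon>0$ with $\langle Au,u\rangle\ge\varepsilon\|u\|^2$ for all $u\in W$ such that $Au\perp M$.*

*In that case $A_W$ is invertible as well, and*

$$(1.6)\qquad 1/\operatorname{rad}F(0|0)\ =\ \operatorname{reg}F(0|0)\ =\ \max\big\{\|A_M^{-1}\|,\ \|A_W^{-1}\|\big\}.$$

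Thus the modulus depends on the cone only through the largest subspace it contains and the smallest closed subspace containing it. No compactness or polyhedrality is assumed.

Several earlier results are close to these. In finite dimensions, metric regularity is known to imply strong regularity for polyhedral variational inequalities [9], at local solutions of second-order cone and semidefinite programs [4], [3], and over $C^2$-cone reducible sets [19]. Further criteria appear in [13] and, for definable prox-regular subdifferentials, in [22]. Schur complement conditions such as (c) go back to Robinson [24], and inertia tests in nonlinear programming to [18] and [16].

On the quantitative side, Gfrerer and Outrata [12] express the modulus of a strongly regular mapping in finite dimensions through limits of tangent subspaces. Radius theorems for monotone mappings are proved in [7]. Spectral gaps have long served as sufficient conditions for solving semilinear equations [1]. The argument on Morse indices in Section 3 is that of Guerra and Tione [14]. The contribution here is the identity (1.4), the description of the spectrum, and the exact formulas that follow from them.

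Symmetry cannot be dropped. The matrix $A=\left(\begin{smallmatrix}\varepsilon&1\\-1&\varepsilon\end{smallmatrix}\right)$, with $0<\varepsilon<1$, has finite radius and empty spectrum in our sense. Moreover $\|A^{-1}\|<1$, whereas $\operatorname{reg}(A+N_{\mathbb R^2_+})(0|0)=1/\varepsilon$. Two questions are not settled here: whether (1.4) holds for every mapping of gradient type in infinite dimensions, and whether Theorem 1.5(c) holds without semialgebraicity.

Theorems 1.4 and 1.5 are proved in Sections 2 and 3. Section 4 proves Theorem 1.6 and extends (1.6) to pointwise bounds in $L^2$. Section 5 treats optimality conditions and answers the closing question of [8].

## 2 Gradient Mappings and the Spectral Characterization

Theorem 1.1 and the definitions give

$$(2.1)\qquad 1/\operatorname{reg}F\ \le\ \operatorname{rad}F\ \le\ d(0,\operatorname{spec}F).$$

We must show that the last term does not exceed the first. We do this for strongly regular mappings, and then show that the Legendre condition provides enough strongly regular points nearby.

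**Proposition 2.1** (strongly regular case). *If $F$ is of gradient type and strongly regular at $\bar x$ for $\bar y$, then (1.4) holds.*

**Proof.** Put $\kappa=\operatorname{reg}F$. By (2.1) we can assume $\kappa>0$. Let $s$ be the Lipschitz localization of $F^{-1}$, let $\varphi=g-\frac\rho2\|\cdot\|^2$, and define $a(y)=\langle y,s(y)\rangle-\varphi(s(y))$. For $x=s(y)$ and $x'=s(y')$,

$$a(y')-a(y)-\langle x,y'-y\rangle=\langle y',x'-x\rangle-\varphi(x')+\varphi(x).$$

By the subgradient inequalities at $x'$ and $x$, this quantity lies between $-\frac\rho2\|x'-x\|^2$ and $\langle y'-y,x'-x\rangle+\frac\rho2\|x'-x\|^2$. Hence $s=\nabla a$.

Suppose that $|\langle s(y')-s(y),y'-y\rangle|\le\theta\|y'-y\|^2$ on an open ball. Then $s$ is Lipschitz there with constant $\theta$. To see this standard fact, restrict $a$ to a finite-dimensional affine subspace containing $y$, $y'$ and the direction $s(y')-s(y)$. The Hessian of the restriction exists almost everywhere and is symmetric, so its norm is at most $\theta$. The gradient of the restriction therefore has Lipschitz constant $\theta$, which gives $\|s(y')-s(y)\|\le\theta\|y'-y\|$.

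Since $\operatorname{lip}s(\bar y)=\kappa$, it follows that there are a sign $\sigma$ and points $y_j\ne y_j'$ tending to $\bar y$ such that $\Delta y_j=y_j'-y_j$ and $\Delta x_j=s(y_j')-s(y_j)$ satisfy

$$\frac{\langle\Delta x_j,\Delta y_j\rangle}{\|\Delta y_j\|^2}\to\sigma\kappa,\qquad \frac{\|\Delta x_j\|}{\|\Delta y_j\|}\to\kappa .$$

With $\bar\lambda=\sigma/\kappa$, expansion of the square gives $\|\Delta y_j-\bar\lambda\Delta x_j\|=o(\|\Delta x_j\|)$. Thus $F-\bar\lambda I$ is not strongly regular.

Suppose that the interval between $0$ and $\bar\lambda$ misses the spectrum. By (1.3) and compactness, $1/\operatorname{reg}(F-\lambda I)$ is bounded away from zero on that interval. Finitely many applications of Theorem 1.1 then carry strong regularity from $F$ to $F-\bar\lambda I$, a contradiction. Hence $d(0,\operatorname{spec}F)\le1/\kappa$. □

The next lemma says that two solution branches of a metrically regular gradient equation can always be driven apart at a definite rate.

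**Lemma 2.2** (separation of branches). *Let $T=\nabla u$ have Lipschitz constant $L$ on a closed ball $B$ in a finite-dimensional Euclidean space. Let $V$ be the closed ball of radius $R$ about $y_0$, and put $S(y)=T^{-1}(y)\cap B$. Suppose that for some $\kappa$, whenever $y,y'\in V$ and $z\in S(y)$, there is $z'\in S(y')$ with $\|z'-z\|\le\kappa\|y'-y\|$. If $S(y_0)$ contains two points, then*

$$\sup_{y\in V}\operatorname{diam}S(y)\ \ge\ R/L.$$

**Proof.** The function $a(z)=\langle T(z),z\rangle-u(z)$ satisfies

$$(2.2)\qquad |a(z')-a(z)-\langle z,T(z')-T(z)\rangle|=|u(z)-u(z')-\langle T(z'),z-z'\rangle|\le\tfrac L2\|z'-z\|^2.$$

For $y\in V$ define

$$h(y)=\max\{\,a(z)-a(z')\mid z,z'\in S(y)\,\}.$$

This function is nonnegative and continuous. Let $y\in\operatorname{int}V$, take distinct $z,z'\in S(y)$, and put $e=(z-z')/\|z-z'\|$. Move both points to $S(y+te)$ by the hypothesis and apply (2.2) to each move. This gives

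$$(2.3)\qquad h(y+te)\ \ge\ a(z)-a(z')+t\|z-z'\|-L\kappa^2t^2\qquad\text{for small }t>0.$$

In particular, there are points $y_1$ arbitrarily close to $y_0$ with $h(y_1)>0$.

Fix such a point, and let $0<\theta<(2L)^{-1/2}$. Let $y$ maximize $\sqrt{h(y)}-\theta\|y-y_1\|$ over $V$. The maximum is positive, so $h(y)>0$. A pair $z,z'$ attaining $h(y)$ satisfies $\|z-z'\|\ge\sqrt{2h(y)/L}$ by (2.2).

If $y$ were interior to $V$, then by (2.3) the function $\sqrt h$ would increase in the direction $e$ at a rate of at least $(2L)^{-1/2}$. This would contradict maximality. So $y$ lies on the boundary, and

$$\operatorname{diam}S(y)\ \ge\ \sqrt{2h(y)/L}\ \ge\ \sqrt{2/L}\ \theta\,(R-\|y_1-y_0\|).$$

Now let $y_1\to y_0$ and $\theta\to(2L)^{-1/2}$. □

Under the Legendre condition we may take $F=\partial g-\rho P_E$, with $g$ strongly convex, $\rho\ge0$ and $0<\dim E<\infty$. Indeed, if the original $g$ has modulus of convexity $\alpha$, choose $E$ and $\rho$ with $Q\le\rho P_E+\frac\alpha2I$, and add $\frac12\langle(\rho P_E-Q)x,x\rangle$ to $g$.

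The gradient $\nabla g^*$ of the conjugate function is Lipschitz continuous on $X$. The graph of $F$ therefore has the bi-Lipschitz parameterization

$$(2.4)\qquad x=\nabla g^*(z),\qquad y=T(z):=z-\rho P_E\nabla g^*(z),$$

with inverse $z=y+\rho P_Ex$. Consequently $F$ is metrically regular, or strongly regular, exactly when $T$ is so at the corresponding point. The mapping $T$ sends each translate of $E$ into itself.

**Theorem 2.3** (strong regularity for most right-hand sides). *Let $F$ satisfy the Legendre condition and be metrically regular at $\bar x$ for $\bar y$, and let $E$ be as above. There is a closed set $D\subset X$, meeting every translate of $E$ in a Lebesgue null set, such that $F$ is strongly regular at every $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ with $y\notin D$.*

**Proof.** Let $\bar z$ correspond to $(\bar x,\bar y)$, and let $L$ be a Lipschitz constant for $T$. Let $T$ satisfy (1.1) at $\bar z$ with constant $\kappa$ on open neighborhoods. Take a closed ball $O$ about $\bar z$ such that $O$ and $T(O)$ lie in these neighborhoods.

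Let $Z$ be the closed set of points of $O$ near which $T$ is not injective, and put $D=T(Z)$. This set is closed because $T$ is a compact perturbation of the identity. It suffices to prove that $Z$ is null in each translate of $E$, since Lipschitz mappings preserve such null sets. By Rademacher's theorem, it is enough to show that $z_0\in O$ lies outside $Z$ whenever the restriction of $T$ to $z_0+E$ is differentiable at $z_0$.

Let $J:E\to E$ be the derivative of this restriction. Property (1.1) shows that $J$ is invertible with $\|J^{-1}\|\le\kappa$. For $w\perp E$, define $T_w:E\to E$ by

$$T_w(e)=P_E\big(T(z_0+w+e)-T(z_0)\big).$$

By (2.4), $T_w$ is a gradient mapping with Lipschitz constant $L$. Fix $\eta>0$ with $8\kappa\eta\le1$ and $32\kappa^2L\eta<1$. For a sufficiently small $\delta>0$,

$$\|T_w(e)-Je\|\le2\eta\delta\qquad\text{when }\ \|e\|\le\delta,\ \ \|w\|\le\eta\delta/L.$$

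For such $w$, and for $y\in E$ with $\|y\|\le\delta/(4\kappa)$, put $S_w(y)=\{e\mid \|e\|\le\delta,\ T_w(e)=y\}$. This set lies within distance $2\kappa\eta\delta$ of $J^{-1}y$. Its points therefore have norm at most $\delta/2$, and its diameter is at most $4\kappa\eta\delta$.

When $y$ is changed within this range, the point supplied by (1.1) stays in the same translate of $E$ and moves by at most $\delta/2$. So Lemma 2.2 applies with $R=\delta/(8\kappa)$ to every $y_0\in E$ with $\|y_0\|\le R$. Since $4\kappa\eta\delta<R/L$, the set $S_w(y_0)$ has at most one point.

Points with the same image under $T$ lie in the same translate of $E$. Hence $T$ is injective near $z_0$. □

**Proof of Theorem 1.4.** By Proposition 2.1, only the Legendre case remains. If $F$ is not metrically regular, all three terms in (1.4) vanish. Otherwise fix $r$ with $0<r<d(0,\operatorname{spec}F(\bar x|\bar y))$.

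For each $\lambda\in[-r,r]$, the modulus of $F-\lambda I$ is bounded by some $\kappa_\lambda$ at all graph points near the reference point. By (1.3), the spectrum at these points misses the open interval of radius $1/\kappa_\lambda$ about $\lambda$. By compactness, $\operatorname{spec}F(x|y)$ misses $[-r,r]$ for all graph points $(x,y)$ near $(\bar x,\bar y)$. Theorem 2.3 and Proposition 2.1 now give

$$(2.5)\qquad \operatorname{reg}F(x|y)<1/r\qquad\text{at all such points with }y\notin D.$$

Fix $x_0$ close to $\bar x$, and put $\psi(y)=d(x_0,F^{-1}(y))$ on a small open ball $V$ about $\bar y$, chosen independently of $x_0$. By (2.4), closed bounded subsets of $F^{-1}(y)$ are compact. The distance is thus attained, and at a point close to $\bar x$. Property (1.1) makes $\psi$ Lipschitz continuous on $V$. For $y\in V\setminus D$, estimate (2.5) at a nearest point gives

$$(2.6)\qquad \psi(y'')\le\psi(y)+\|y''-y\|/r\qquad\text{for }y''\text{ close to }y.$$

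Let $y,y'\in V$. By Fubini's theorem, for almost every $e\in E$ the segment $[y+e,y'+e]$ meets $D$ in a set of length zero. For small $e$ of this kind, integration of (2.6) gives $|\psi(y'+e)-\psi(y+e)|\le\|y'-y\|/r$. Letting $e\to0$, we see that $\psi$ has Lipschitz constant $1/r$ on $V$.

When $x_0\in F^{-1}(y)$, this is (1.1) with $\kappa=1/r$. Hence $1/\operatorname{reg}F\ge r$, and (1.4) follows from (2.1). The assertion on attainment holds because the spectrum is closed. □

## 3 Spectral Bands

In this section $X=\mathbb R^n$. We use three known facts about mappings $T:O\to\mathbb R^n$ on an open ball $O$. Such a mapping is *discrete* if every point of every fiber is isolated in that fiber. For $n=1$ the first two facts are elementary.

**(A)** (Martio–Väisälä [20]). Let $T$ be Lipschitz continuous. Suppose that almost everywhere $DT$ is invertible, with uniformly bounded inverse, and $\det DT$ has one fixed sign. Then $T$ is discrete. Moreover, for some $\kappa$, the image of each open ball in $O$ with center $z$ and radius $\kappa t$ contains the open ball with center $T(z)$ and radius $t$.

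**(B)** (Černavskii–Väisälä; see [26] and [23, Chapter I]). Let $T$ be continuous, open and discrete. Then the set where $T$ is a local homeomorphism is connected, and it contains every point of local degree $\pm1$.

**(C)** (Invariance of critical groups; see [5]). Let $u_t$, $0\le t\le1$, be functions on a closed ball $B$ about $0$ that depend continuously on $t$ in $C^1(B)$. Suppose that $u_t(0)=0$ and that $0$ is the only critical point of each $u_t$. Then the relative homology groups $H_q(\{u_t\le0\},\{u_t\le0\}\setminus\{0\})$, called the critical groups, do not depend on $t$. For a nondegenerate quadratic form, the only nonzero group is the one whose degree $q$ is the number of negative eigenvalues.

Use (2.4) with $E=X$, and write $P=\nabla g^*$, so that $T=I-\rho P$. The graph of $F$ is an invertible linear image of the graph of the Lipschitz mapping $P$. Its smooth points therefore correspond exactly to the points $z$ where $P$ is differentiable.

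At such a point, $DP(z)$ is symmetric with eigenvalues $p_1\ge\dots\ge p_n\ge0$. The tangent space consists of the pairs $(DP(z)h,DT(z)h)$. It has the form described before (1.5), with $\mu_k=1/p_k-\rho$. The eigenvalues of $DT(z)$ are

$$(3.1)\qquad 1-\rho p_k=\mu_k/(\mu_k+\rho),$$

read as $1$ when $\mu_k=\infty$. They have the same signs as the $\mu_k$.

**Lemma 3.1** (limits of eigenvalues). *If $\lambda\notin\operatorname{spec}F$, then the numbers $|\mu_k-\lambda|$ are bounded away from zero at the smooth points near $(\bar x,\bar y)$. In particular, all finite endpoints of the bands belong to the spectrum.*

**Proof.** Subtracting $\lambda I$ shifts each $\mu_k$ by $-\lambda$, so we can take $\lambda=0$. At a nearby smooth point, apply (1.1) with $y'=y+tw$ and let $t\searrow0$. We obtain a vector $h$ with $DT(z)h=w$ and $\|DP(z)h\|\le\kappa\|w\|$. Thus $DT(z)$ is invertible and $\|DP(z)DT(z)^{-1}\|\le\kappa$. The eigenvalues of the latter matrix are the numbers $1/\mu_k$. □

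**Proof of Theorem 1.5.** In (a) we can take $\lambda=0$. If $0\notin\Lambda$, then near $\bar z$ each $\mu_k$ has a fixed sign and is bounded away from zero. By (3.1), fact (A) applies to $T$. Hence $F$ is metrically regular and has finite multiplicity.

Conversely, suppose that $F$ has these two properties. Then $T$ is open and discrete on a ball $O$ about $\bar z$. We have $T=\nabla u$ for $u=\frac12\|\cdot\|^2-\rho g^*$. For $z\in O$ put

$$u_z(w)=u(z+w)-u(z)-\langle T(z),w\rangle .$$

On the set where $T$ is a local homeomorphism, the critical groups of $u_z$ at $0$ are locally constant in $z$, by (C). By (B), they are constant on that set.

After shrinking $O$, Lemma 3.1 shows that $DT(z)$ is nonsingular wherever it exists. Such a point has local degree $\pm1$, so it belongs to the set just considered. Along the linear homotopy from $u_z$ to $\frac12\langle DT(z)w,w\rangle$, the gradient is $DT(z)w+o(\|w\|)$, uniformly in the homotopy parameter. So (C) applies on a small ball.

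It follows that $DT(z)$ has the same number of negative eigenvalues at all points of differentiability in $O$. Each $\mu_k$ thus has a fixed sign. It is also bounded away from zero, so $0\notin\Lambda$. This proves (a).

By (a), $\operatorname{spec}F\subset\Lambda$. If $0\notin\Lambda$, then a point of $\Lambda$ nearest to $0$ is an endpoint of a band, and it lies in the spectrum by Lemma 3.1. Hence (b) follows from Theorem 1.4.

For (c), it suffices to show that metric regularity implies finite multiplicity when the graph is semialgebraic. Restrict $T$ to a ball on which it is open and semialgebraic. Its finite fibers have at most $m$ points, for some $m$. Almost all fibers are finite, by the area formula for Lipschitz mappings. If some fiber had $m+1$ points, openness would give at least $m+1$ points in all nearby fibers, which is impossible. □

**Example 3.2** (a gap without strong regularity). *On $\mathbb R^2$, let $f=r^2\cos3\theta$ in polar coordinates, and let $F=\nabla f$. Then $\operatorname{spec}F(0|0)=[-7,-2]\cup[2,7]$ and $\operatorname{rad}F(0|0)=2$, but $F$ is not strongly regular.*

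**Detail.** The gradient is Lipschitz continuous and semialgebraic. With $c=\cos3\theta$, the Hessian has the eigenvalues $\frac12(-5c\pm\sqrt{36+45c^2})$, which sweep out the two intervals. Since $f$ is odd, $F$ is even, so it is not injective near $0$. Gradients of this kind are known from [17]. □

## 4 Application to Variational Inequalities

Return to an arbitrary Hilbert space, and let $F=A+N_K$ as in Theorem 1.6. Write $K^*$ for the polar cone and $q(x)=\frac12\langle Ax,x\rangle$. The relation $y\in F(x)$ means

$$y=Ax+v,\qquad x\in K,\qquad v\in K^*,\qquad\langle v,x\rangle=0.$$

The graph of $F$ is a cone. Hence, if $F$ is metrically regular at $0$ for $0$, then (1.1) holds with $U=V=X$.

**Lemma 4.1** (a bound on all solutions). *If (1.1) holds with $U=V=X$, then $\|x\|\le\kappa\,d(y,K^*)$ whenever $y\in F(x)$.*

**Proof.** Write $y=Ax+v$ as above. Since $v\in F(0)$, for each $t>0$ there is $h_t\in K$ with $\|h_t\|\le\kappa\|x\|$ and $v+tx\in F(th_t)$. The vector $v+t(x-Ah_t)$ then lies in $K^*$ and is orthogonal to $h_t$.

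Pairing this vector with $x$ gives $\|x\|^2\le\langle Ah_t,x\rangle=\langle Ax,h_t\rangle$. Pairing it with $h_t$ gives $\langle v,h_t\rangle=O(t)$. For every $w\in K^*$ we conclude that

$$\|x\|^2\le\langle Ax+v-w,h_t\rangle+O(t)\le\kappa\|x\|\,\|y-w\|+O(t).$$

Let $t\searrow0$. □

**Lemma 4.2** (positivity for pointed cones). *If $K\cap(-K)=\{0\}$ and $F$ is metrically regular at $0$ for $0$, then $q\ge0$ on $K-K$.*

**Proof.** Consider graph points $y=Ax+v$ and $y'=Ax'+v'$ with $\|x'-x\|\le\kappa\|y'-y\|$. Since $-\langle x,v'\rangle\le\langle x'-x,v'-v\rangle$, we have

$$(4.1)\qquad \begin{aligned}q(x')-q(x)-\langle x,y'-y\rangle&=q(x'-x)-\langle x,v'\rangle\\&\le\langle x'-x,y'-y\rangle-q(x'-x)\ \le\ \gamma\|y'-y\|^2,\end{aligned}$$

where $\gamma=\kappa+\frac12\kappa^2\|A\|$.

We first show that $q\ge0$ on $K$. Let $x\in F^{-1}(w_1-w_2)$ with $w_1,w_2\in K^*$. Move the right-hand side to $w_1$ in $m$ steps equal to $w_2/m$, using (1.1) each time. All the solutions lie in $K$, so by (4.1) each step increases $q$ by at most $\gamma\|w_2\|^2/m^2$. The last solution is $0$, by Lemma 4.1. Letting $m\to\infty$ gives $q(x)\ge0$.

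Because $K$ is pointed, $K^*-K^*$ is dense in $X$. By (1.1), the inequality $q(x)\ge0$ therefore extends to solutions for every right-hand side. Each $x\in K$ is a solution for $y=Ax$, so $q\ge0$ on $K$.

By Theorem 1.1, this conclusion also applies to $A-\varepsilon I$ for small $\varepsilon>0$. Thus $q(x)\ge\frac\varepsilon2\|x\|^2$ on $K$. Fix $p\in K$, and define on $\operatorname{gph}F$ the function

$$b(x,y)=q(p)+q(x)-\langle y,p\rangle=q(p-x)-\langle v,p\rangle .$$

We have $b(x,y)\ge q(p-x)\ge q(p)-\|A\|\|p\|\|x\|+\frac\varepsilon2\|x\|^2$, so $b$ is bounded below.

Suppose that $b(x,y)\le-\delta<0$ at some point. Then $\|A\|\|x-p\|^2\ge2\delta$. Take $y'=y-(x-p)/(2\gamma)$ and choose $x'$ by (1.1). Inequality (4.1) gives

$$b(x',y')\ \le\ b(x,y)-\frac{\|x-p\|^2}{4\gamma}\ \le\ b(x,y)-\frac{\delta}{2\gamma\|A\|}.$$

Repeating this step contradicts the lower bound. Hence $b\ge0$. Taking $y=Ax$ gives $q(p-x)\ge0$ for all $p,x\in K$. □

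**Proof of Theorem 1.6.** Put $W_0=W\cap M^\perp$ and $K_0=K\cap W_0$. Then $K=M+K_0$, the cone $K_0$ is pointed, and $K_0-K_0$ is dense in $W_0$. When $A_M$ is invertible, define on $W_0$ the Schur complement

$$\Sigma=P_{W_0}\big(A-AA_M^{-1}P_MA\big)\big|_{W_0}.$$

The vectors $u$ in (c) are those of the form $u=w-A_M^{-1}P_MAw$ with $w\in W_0$, and $\langle Au,u\rangle=\langle\Sigma w,w\rangle$. So (c) says that $A_M$ is invertible and $\Sigma$ is uniformly positive.

Eliminating the component in $M$ shows that $F^{-1}(y)$ consists of the points

$$(4.2)\qquad x=w+A_M^{-1}P_M(y-Aw),\qquad w\in(\Sigma+N_{K_0})^{-1}\big(P_{W_0}(y-AA_M^{-1}P_My)\big),$$

where normals to $K_0$ are taken in $W_0$. Under (c), the mapping $\Sigma+N_{K_0}$ is maximal monotone and strongly monotone, and (b) follows. Clearly (b) implies (a).

Assume (a). At a point $x\in M$ every $v\in K^*$ is normal to $K$, and $K^*-K^*$ is dense in $M^\perp$. Lemma 4.1 therefore gives

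$$\|x\|\le\kappa\,d(Ax,M^\perp)=\kappa\|A_Mx\|\qquad\text{for all }x\in M.$$

Being self-adjoint and bounded below, $A_M$ is invertible. By (4.2), $(\Sigma+N_{K_0})^{-1}(y)=P_{W_0}F^{-1}(y)$ for $y\in W_0$. Hence $\Sigma+N_{K_0}$ is metrically regular, and so is $\Sigma-\varepsilon I+N_{K_0}$ for small $\varepsilon>0$. Lemma 4.2 gives $\Sigma\ge\varepsilon I$, which is (c).

It remains to prove (1.6). When $A_M$ is invertible, $A_W$ is invertible exactly when $\Sigma$ is. Applying the equivalence to $A-\lambda I$, we see that $\operatorname{spec}F$ contains the ordinary spectra of $A_M$ and $A_W$.

Assume (c), and let $r$ be the distance from $0$ to the union of these two spectra. For $|\lambda|<r$, the Schur complement formed from $A-\lambda I$ is self-adjoint, invertible and norm continuous in $\lambda$. It is uniformly positive at $\lambda=0$, so it is uniformly positive for each such $\lambda$. Thus $d(0,\operatorname{spec}F)=r$. By (b), Theorem 1.4 applies and yields (1.6). □

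**Corollary 4.3** (interlacing intervals). *If $\dim X<\infty$, condition (c) of Theorem 1.6 means that $A_M$ and $A_W$ are nonsingular and have the same number of negative eigenvalues. With eigenvalues listed increasingly and completed by $+\infty$,*

$$\operatorname{spec}(A+N_K)(0|0)=\mathbb R\cap\bigcup_k\,[\lambda_k(A_W),\lambda_k(A_M)].$$

**Proof.** The inertia of $A_W$ is the sum of the inertias of $A_M$ and $\Sigma$, which gives the first assertion. Apply it to $A-\lambda I$ and use $\lambda_k(A_W)\le\lambda_k(A_M)$. □

Formula (1.6) also holds for the pointwise bounds of optimal control, although the feasible set then need not be locally a cone. Let $X=L^2(\Omega)$ for a $\sigma$-finite measure space $\Omega$. Let $C=\{x\mid a\le x\le b\text{ a.e.}\}$, where $a<b$ are measurable and may be infinite.

**Theorem 4.4** (radius under pointwise bounds). *Let $F=\nabla f+N_C$ and $\bar y\in F(\bar x)$. Suppose that $\nabla f$ is strictly differentiable at $\bar x$ with derivative $A=\alpha I+Q$, where $\alpha>0$ and $Q$ is compact and self-adjoint. Put $\bar v=\bar y-\nabla f(\bar x)$ and*

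$$M=L^2(\{a<\bar x<b\}),\qquad W=L^2(\{\bar v=0\}),$$

*and assume $\dim W=\infty$. Then $F$ is metrically regular at $\bar x$ for $\bar y$ exactly when condition (c) of Theorem 1.6 holds, and in that case*

$$1/\operatorname{rad}F(\bar x|\bar y)=\operatorname{reg}F(\bar x|\bar y)=\max\{\|A_M^{-1}\|,\|A_W^{-1}\|\}.$$

**Proof.** By Theorem 1.1 and a translation, we may take $F(x)=A(x-\bar x)+N_C(x)$ and $\bar y=\bar v$. Let $K$ consist of those $u\in W$ with $u\ge0$ where $\bar x=a$ and $u\le0$ where $\bar x=b$. Then $M=K\cap(-K)$ and $W=K-K$. Put $F_0=A+N_K$ and $\bar z=\bar x+\bar v/\alpha$.

We first show that $\operatorname{reg}F_0(0|0)\le\operatorname{reg}F(\bar x|\bar y)$. Dominated convergence and the Lipschitz continuity of the projection $P_C$ give

$$(4.3)\qquad \big(P_C(\bar z+th')-\bar x\big)/t\to P_K(h)\qquad\text{as }t\searrow0,\ h'\to h.$$

Let $w\in F_0(u)$, that is, $u=P_K(h)$ for $h=(w-Qu)/\alpha$. By (4.3), $\operatorname{gph}F$ contains points $(\bar x+tu,\bar v+tw)+o(t)$. Given $w'$, property (1.1) provides $\bar x+tu_t\in F^{-1}(\bar v+tw')$ with $\|u_t-u\|\le\kappa\|w'-w\|+o(1)$. These points satisfy

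$$\bar x+tu_t=P_C\big(\bar z+t(w'-Qu_t)/\alpha\big).$$

By compactness of $Q$ and (4.3), a weak sequential limit $u'$ of the $u_t$ satisfies $u'=P_K((w'-Qu')/\alpha)$. Thus $w'\in F_0(u')$ and $\|u'-u\|\le\kappa\|w'-w\|$, as required.

Next we show that (c) makes $F$ strongly regular. We claim that $\|x'-x\|\le c\|y'-y\|$ for some $c$ and all pairs of graph points near $(\bar x,\bar v)$. Otherwise there are pairs $(x_j,v_j)$ and $(x_j',v_j')$ in $\operatorname{gph}N_C$, tending to $(\bar x,\bar v)$ in norm and almost everywhere, for which

$$u_j=\frac{x_j'-x_j}{\|x_j'-x_j\|},\qquad w_j=\frac{v_j'-v_j}{\|x_j'-x_j\|}\qquad\text{satisfy}\qquad Au_j+w_j\to0.$$

We may assume that $u_j\to u$ weakly. At almost every point where $\bar v\ne0$, the functions $u_j$ eventually vanish. At almost every point where $a<\bar x<b$, the functions $w_j$ eventually vanish. Hence $u\in W$ and $Au\perp M$.

Monotonicity gives $\langle u_j,w_j\rangle\ge0$, so $\alpha+\langle Qu,u\rangle\le0$. It follows that $u\ne0$ and $\langle Au,u\rangle\le0$, contrary to (c). This proves the claim.

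The graph of $F$ is parameterized by $x=P_C(z)$ and $y=\alpha(z-\bar x)+Q(P_C(z)-\bar x)$. By the claim, $z\mapsto y$ is injective near $\bar z$. An injective compact perturbation of $\alpha I$ is open, by Schauder's theorem on invariance of domain [6]. So $F$ is strongly regular.

Finally, assume (c) and put $r=1/\operatorname{reg}F_0(0|0)$. We have $r\le\alpha$, because $\alpha$ lies in the spectrum of $A_W$. For $|\lambda|<r$ the operator $A-\lambda I$ satisfies (c), so the preceding argument gives $\lambda\notin\operatorname{spec}F$. Theorem 1.4 now yields $\operatorname{rad}F=1/\operatorname{reg}F\ge r$. The first part of the proof gives the opposite inequality. □

## 5 Application to Optimality Conditions

Consider the problem

$$(5.1)\qquad \text{minimize }\ \psi(z)\quad\text{subject to}\quad\Psi(z)\in C,$$

where $\psi:\mathbb R^n\to\mathbb R$ and $\Psi:\mathbb R^n\to\mathbb R^m$ are $C^2$ and $C$ is closed and convex. All norms are Euclidean. With $L(z,v)=\psi(z)+\langle v,\Psi(z)\rangle$, the Karush–Kuhn–Tucker conditions say that $0\in F(z,v)$, where

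$$(5.2)\qquad F(z,v)=\big(\nabla_zL(z,v),\ \Psi(z)-N_C^{-1}(v)\big).$$

The mapping in [8] has the opposite sign in its second component, which changes neither the modulus nor the radius. Since $N_C^{-1}$ is the subdifferential of the support function of $C$, the mapping $-F$ is of gradient type. Hence (1.4) holds for $F$.

Fix a solution $(\bar z,\bar v)$, which need not correspond to a minimizer. Put $\bar c=\Psi(\bar z)$, $H=\nabla^2_{zz}L(\bar z,\bar v)$ and $B=D\Psi(\bar z)$.

Call $C$ *reducible* at $\bar c$ if a local $C^2$ diffeomorphism $\Theta$, with $\Theta(\bar c)=0$ and $D\Theta(\bar c)=I$, carries $C$ locally onto its tangent cone $T_C(\bar c)$. This is a normalized form of the $C^2$-cone reducibility of [2]. We assume:

$$(5.3)\qquad C\text{ is reducible at }\bar c,\quad\text{and the cone }N_C(\bar c)\text{ is reducible at }\bar v.$$

Polyhedra, second-order cones, semidefinite cones and their products are reducible at every point. Their normal cones are linear copies of sets of the same kinds. So (5.3) always holds for them.

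Let $K=T_C(\bar c)\cap\bar v^\perp$ be the critical cone, with $M=K\cap(-K)$ and $W=K-K$. Let $\Upsilon=\nabla^2\langle\bar v,\Theta\rangle(\bar c)$. For $E=M$ or $E=W$, let $Y_E$ be the orthogonal complement of $\ker\Upsilon_E$ in $\mathbb R^m$. Let $\Upsilon_E^\dagger$ be the pseudoinverse of $\Upsilon_E$, extended by zero on $E^\perp$. Define

$$(5.4)\qquad J_E=\text{the compression of }\begin{pmatrix}H&B^*\\B&-\Upsilon_E^\dagger\end{pmatrix}\text{ to }\mathbb R^n\times Y_E.$$

**Theorem 5.1** (radius of an optimality system). *Under (5.3), the mapping (5.2) is metrically regular at $(\bar z,\bar v)$ for $0$ if and only if $J_M$ and $J_W$ are nonsingular and have the same number of positive eigenvalues. It is then strongly regular, and*

$$\operatorname{rad}F(\bar z,\bar v\,|\,0)=\min\big\{\,1/\|J_M^{-1}\|,\ 1/\|J_W^{-1}\|\,\big\}.$$

**Proof.** We begin by straightening $\operatorname{gph}N_C$. Put $T=T_C(\bar c)$. The mapping $(c,v)\mapsto(\Theta(c),(D\Theta(c)^*)^{-1}v)$ carries $\operatorname{gph}N_C$ near $(\bar c,\bar v)$ onto $\operatorname{gph}N_T$ near $(0,\bar v)$. Its derivative at the reference point is $(\eta,\nu)\mapsto(\eta,\nu-\Upsilon\eta)$.

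Let $\Theta'$ reduce $T^*=N_C(\bar c)$ at $\bar v$ to its tangent cone, which is $K^*$. The mapping $(c,v)\mapsto((D\Theta'(v)^*)^{-1}c,\Theta'(v))$ carries $\operatorname{gph}N_T$ near $(0,\bar v)$ onto $\operatorname{gph}N_K$ near $(0,0)$. Its derivative at $(0,\bar v)$ is the identity.

Follow these two mappings by $(\eta,\nu)\mapsto(\eta,\nu+\Upsilon\eta)$. The result is a local $C^1$ diffeomorphism $\Phi$, with $D\Phi(\bar c,\bar v)=I$, that carries $\operatorname{gph}N_C$ onto $\operatorname{gph}(\Upsilon+N_K)$. Monotonicity of $N_C$, applied to pairs of the curves $t\mapsto\Phi^{-1}(t\eta,t\Upsilon\eta)$ with $\eta\in K$, shows that $\Upsilon_W$ is positive semidefinite.

Now put

$$F_0(\zeta,\nu)=\big(H\zeta+B^*\nu,\ B\zeta-(\Upsilon+N_K)^{-1}(\nu)\big).$$

With $\zeta=z-\bar z$ and $(\eta,\nu)=\Phi(\Psi(z)-y_2,v)$, the mapping

$$(z,v,y_1,y_2)\ \mapsto\ \big(\zeta,\ \nu,\ y_1-\nabla_zL(z,v)+H\zeta+B^*\nu,\ B\zeta-\eta\big)$$

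is a local $C^1$ diffeomorphism carrying $\operatorname{gph}F$ onto $\operatorname{gph}F_0$. Its derivative at the reference point is the identity. The coderivatives of $F$ and $F_0$ therefore agree there [25, 6.7]. In finite dimensions the coderivative determines metric regularity [8, Theorem 3.1], so $\operatorname{spec}F=\operatorname{spec}F_0$.

Strong regularity also passes from $F_0$ to $F$. Indeed, distinct solutions for $F$ with a common right-hand side, tending to the reference point, would give pairs in $\operatorname{gph}F_0$ violating the Lipschitz continuity of $F_0^{-1}$.

To apply Corollary 4.3, introduce on the triples $(\zeta,\nu,\eta)$ the mapping $\mathcal A(\lambda)+N_{\mathbb R^n\times\mathbb R^m\times K}$, where

$$\mathcal A(\lambda)=\begin{pmatrix}H-\lambda I&B^*&0\\B&-\lambda I&-I\\0&-I&\Upsilon\end{pmatrix}.$$

A triple is a solution for the right-hand side $(y_1,y_2,y_3)$ exactly when

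$$(\zeta,\nu+y_3)\in(F_0-\lambda I)^{-1}(y_1+B^*y_3,\ y_2-\lambda y_3),\qquad \eta=B\zeta-\lambda\nu-y_2.$$

So this mapping is metrically regular, or strongly regular, exactly when $F_0-\lambda I$ is. By Theorem 1.6 and Corollary 4.3, both properties hold exactly when the compressions of $\mathcal A(\lambda)$ to $\mathbb R^n\times\mathbb R^m\times E$, for $E=M$ and $E=W$, are nonsingular with equally many negative eigenvalues.

In either compression, write $E_0=\ker\Upsilon_E$. First eliminate the component of $\eta$ orthogonal to $E_0$. Its block is positive definite, and the elimination adds $-\Upsilon_E^\dagger$ to the block of $\nu$.

Then eliminate the components of $\nu$ and $\eta$ in $E_0$. Their block $\left(\begin{smallmatrix}-\lambda I&-I\\-I&0\end{smallmatrix}\right)$ is nonsingular and has $\dim E_0$ negative eigenvalues. Its inverse vanishes in the upper left corner, so this elimination leaves the remaining matrix $J_E-\lambda I$ unchanged.

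The compression is therefore nonsingular exactly when $J_E-\lambda I$ is. Its number of negative eigenvalues is then $n+m$ minus the number of positive eigenvalues of $J_E-\lambda I$.

We conclude that $\lambda\notin\operatorname{spec}F$ exactly when $J_M-\lambda I$ and $J_W-\lambda I$ are nonsingular with equally many positive eigenvalues. If this holds at $\lambda=0$, it continues to hold until $\lambda$ reaches an eigenvalue of $J_M$ or $J_W$. Formula (1.4) completes the proof. □

**Corollary 5.2** (nonlinear programming). *Let the constraints in (5.1) be equations $\Psi_i(z)=0$ and inequalities $\Psi_i(z)\le0$. Let $I_1$ index the equations and the inequalities with positive multiplier, and let $I_2$ index the active inequalities with zero multiplier. For an index set $I$, let $B_I$ have the rows $\nabla\Psi_i(\bar z)^*$, $i\in I$, and put*

$$J(I)=\begin{pmatrix}H&B_I^*\\B_I&0\end{pmatrix}.$$

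*If the mapping (5.2) is metrically regular at $(\bar z,\bar v)$ for $0$, then its radius is the least absolute value of an eigenvalue of $J(I_1)$ or $J(I_1\cup I_2)$.*

**Proof.** Here $\Upsilon=0$, $Y_W=W^\perp=\mathbb R^{I_1}$ and $Y_M=M^\perp=\mathbb R^{I_1\cup I_2}$. □

Of the $3^{|I_2|}$ cones in formula (5.9) of [8], only two are thus needed, and both are subspaces.

**Example 5.3** (semidefinite programming). *Let $C$ be the cone of positive semidefinite matrices, with the Frobenius norm. Diagonalize $\bar c$ and $\bar v$ simultaneously, with diagonal entries $\bar c_i$ and $\bar v_i$. Put $\alpha=\{i\mid\bar c_i>0\}$ and $\gamma=\{j\mid\bar v_j<0\}$, and let $\beta$ contain the other indices.*

*Then $Y_W$ consists of the symmetric matrices supported on the blocks $\alpha\gamma$, $\beta\gamma$, $\gamma\gamma$ and their transposes, while $Y_M$ also admits the block $\beta\beta$. In both matrices (5.4), $\Upsilon_E^\dagger$ multiplies the entries $ij$ and $ji$, for $i\in\alpha$ and $j\in\gamma$, by $\bar c_i/|\bar v_j|$, and annihilates all other entries.*

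**Detail.** Take $\Theta(c)$ to be $c-\bar c$ with its diagonal block on $\beta\cup\gamma$ replaced by the Schur complement of $c_{\alpha\alpha}$ in $c$. This gives

$$\langle\Upsilon\eta,\eta\rangle=2\sum_{i\in\alpha,\ j\in\gamma}\frac{|\bar v_j|}{\bar c_i}\,\eta_{ij}^2 .$$

The critical cone is described by $\eta_{\beta\beta}\succeq0$, $\eta_{\beta\gamma}=0$ and $\eta_{\gamma\gamma}=0$. In $W$ the block $\eta_{\beta\beta}$ is free, and in $M$ it vanishes. □

## References

[1] H. Amann, On the unique solvability of semi-linear operator equations in Hilbert spaces, *J. Math. Pures Appl.* **61** (1982), 149–175.

[2] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] L. Chen, R. Chen, D. Sun, L. Zhang, Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming, *Math. Programming*, published online 2025.

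[4] L. Chen, R. Chen, D. Sun, J. Zhu, Aubin property and strong regularity are equivalent for nonlinear second-order cone programming, *SIAM J. Optim.* **35** (2025).

[5] J.-N. Corvellec, A. Hantoute, Homotopical stability of isolated critical points of continuous functionals, *Set-Valued Anal.* **10** (2002), 143–164.

[6] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[7] A. L. Dontchev, A. Eberhard, R. T. Rockafellar, Radius theorems for monotone mappings, *Set-Valued Var. Anal.* **27** (2019), 605–621.

[8] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* **355** (2003), 493–517.

[9] A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* **6** (1996), 1087–1105.

[10] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Second Ed., Springer, New York, 2014.

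[11] H. Gfrerer, A. Y. Kruger, The radius of metric regularity revisited, *Set-Valued Var. Anal.* **31** (2023).

[12] H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, *J. Math. Anal. Appl.* **508** (2022).

[13] H. Gfrerer, J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.

[14] A. Guerra, R. Tione, Constancy of the index for gradient mappings, preprint, 2025.

[15] A. D. Ioffe, On stability estimates for the regularity property of maps, in *Topological Methods, Variational Methods and Their Applications*, World Scientific, 2003, 133–142.

[16] H. Th. Jongen, T. Möbert, J. Rückmann, K. Tammer, On inertia and Schur complement in optimization, *Linear Algebra Appl.* **95** (1987), 97–109.

[17] D. Klatte, B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

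[18] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in *Analysis and Computation of Fixed Points*, Academic Press, New York, 1980, 93–138.

[19] J. Ma, D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, preprint, 2025.

[20] O. Martio, J. Väisälä, Elliptic equations and maps of bounded length distortion, *Math. Ann.* **282** (1988), 423–443.

[21] B. S. Mordukhovich, Coderivative analysis of variational systems, *J. Global Optim.* **28** (2004), 347–362.

[22] W. Ouyang, A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

[23] S. Rickman, *Quasiregular Mappings*, Springer, Berlin, 1993.

[24] S. M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.

[25] R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

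[26] J. Väisälä, Discrete open mappings on manifolds, *Ann. Acad. Sci. Fenn. Ser. A I* **392** (1966), 1–10.
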